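# Faster Approximate Graph Propagation with Optimal Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Many node proximities and Graph Neural Network (GNN) feature maps have the form $\pi=\sum_i w_i(D^{-a}AD^{-b})^ix$. Wang et al. (KDD 2021) estimate the entries of $\pi$ above a threshold $\delta$ in expected time $O(L^2Z/\delta)$, where $L$ is the number of levels and $Z$ is the total residue mass. Zhao et al. (KDD 2026) reduce this to $O(LZ/\delta)$ for $a+b\ge1$.

We give three improvements for $a+b\ge 1$. First, time $O(Z/\delta)$ suffices, with an absolute constant, for every undirected graph and every weight sequence. Second, when $b<1$, a further power of the walk length can be saved on large connected graphs. Third, for fixed $b>0$, time $O(\bar L\delta^{-1/b})$ suffices, where $\bar L$ is the mean walk length. This last bound is independent of the graph, whereas $Z$ can be of order $\sqrt n$ for GNN propagation. We prove a matching lower bound for $a+b=1$ under fixed-length, geometric and Poisson weights. We also obtain time $O(Z/\delta)$ for the Katz index.

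## 1 Introduction

A proximity query asks how strongly each node of an undirected graph $G=(V,E)$ is related to a given source. Personalized PageRank (PPR), heat kernel PageRank (HKPR) and the Katz index are standard examples. Scalable GNNs such as SGC, APPNP and GDC apply similar operators to each column of a feature matrix.

**Graph propagation.** Wang et al. [1] describe all these tasks by one equation. With $A$ the adjacency matrix and $D$ the degree matrix,
$$\pi=\sum_{i\ge0}w_iM^ix,\qquad M=D^{-a}AD^{-b},\qquad a,b\in[0,1].\tag{1}$$
The pair $(a,b)$ is $(0,1)$ for PPR and HKPR, $(1,0)$ for single-target PPR, $(\frac12,\frac12)$ for the three GNNs, and $(0,0)$ for Katz. The usual weights are fixed-length ($w_L=1$), geometric ($w_i=\alpha(1-\alpha)^i$) and Poisson ($w_i=e^{-t}t^i/i!$).

**Approximate Graph Propagation (AGP).** We use the accuracy requirement of [1].

**Definition 1.1.** An algorithm solves AGP with threshold $\delta$ if, for each node $v$ with $\pi(v)>\delta$, its output satisfies $|\hat\pi(v)-\pi(v)|\le\pi(v)/10$ with probability at least $0.99$.

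**Motivations.** Let $L$ be the level at which (1) is truncated, and put
$$Y_i=\sum_{k\ge i}w_k,\qquad Z=\sum_{i=1}^LY_i\|M^ix\|_1,\qquad \bar L=\sum_{i=1}^LY_i\le\sum_i i\,w_i .$$
The main theorem of [1] gives expected time $O(L^2Z/\delta)$. The best general bound we know of is $O(LZ/\delta)$, due to Zhao et al. [2, Corollary 3].

These bounds are called near-optimal because, for the usual weights, they are close to $\|\pi\|_1/\delta$. That quantity is only an upper bound on the number of large entries, and it can be very loose. If $a=b=\frac12$, at most $\delta^{-2}$ entries exceed $\delta$. Yet on an $n$-node star with the source at its center, $\|Mx\|_1=\sqrt{n-1}$. This leads us to ask:

> *Which of the factors $L$ and $Z$ does graph propagation really require?*

**Contributions.** Theorem 4.4 removes the factor $L$ on every input with $a+b\ge1$. For $b<1$, it goes below $Z/\delta$ by a power of the walk length. For fixed $b>0$, it also gives the bound $O(\bar L(\|x\|_{1/b}/\delta)^{1/b})$, which does not involve the graph. Theorem 5.1 shows that this bound is worst-case optimal in both $\bar L$ and $\delta$ for $a+b=1$ and the usual weights. Theorem 4.5 treats Katz, so every model listed in [1] is covered.

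**Table 1: Expected query time, up to constants.** Here $\zeta=\max_{1\le i\le L}\|M^ix\|_1$. The exponents $8/9$ and $4/5$ assume a connected graph with $L\le|E|^2$.

| Setting | Wang et al. [1] | Zhao et al. [2] | This paper |
|---|---|---|---|
| Any $a+b\ge1$, any weights | $L^2Z/\delta$ | $LZ/\delta$ | $Z/\delta$ |
| SGC | $L^3\zeta/\delta$ | $L^2\zeta/\delta$ | $\min\{L^{8/9}\zeta/\delta,\ L\lVert x\rVert_2^2/\delta^2\}$ |
| APPNP, GDC (fixed $\alpha,t$) | $L^2Z/\delta$ | $LZ/\delta$ | $\min\{Z/\delta,\ \lVert x\rVert_2^2/\delta^2\}$ |
| Single-target PPR | $L^2\lVert\pi\rVert_1/(\alpha\delta)$ | $L\lVert\pi\rVert_1/(\alpha\delta)$ | $\lVert\pi\rVert_1/(\alpha^{4/5}\delta)$ |
| Katz (fixed $\beta\lVert A\rVert_2<1$) | $L^2Z/\delta$ | not covered | $Z/\delta$ |

## 2 Preliminary and Related Work

The graph is unweighted, has $n$ nodes and $m$ edges, may have self-loops, and has no isolated nodes. Node $u$ has neighbor set $N_u$ and degree $d_u=|N_u|$. The volume of a set of nodes is the sum of their degrees, and $\nu_v$ is the volume of the component containing $v$. Throughout,
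$$c=1-b,\qquad \sigma=10^{-6}\delta .$$

We use a real RAM with unit-cost arithmetic, powers, logarithms and uniform random reals. A Poisson variable of mean $\lambda$ takes expected time $O(1+\lambda)$. An alias table for a distribution on $k$ items takes $O(k)$ time to build and $O(1)$ time per sample [16]. All query times omit the additive $O(L+|\mathrm{supp}(x)|)$ cost of reading the query.

**Personalized PageRank.** For $(a,b)=(0,1)$, plain Monte Carlo [3] already costs $O(\bar L/\delta)$, so our upper bounds are new only for $b<1$. For $(a,b)=(1,0)$ and constant $\alpha$, randomized backward search [4] costs $\|\pi\|_1/\delta$ times logarithmic factors. Bertram and Jensen [5] determine the complexity of PPR in terms of $n$, $m$ and $\delta$, for constant $\alpha$ and up to logarithms. The single-pair lower bound of Cui, Wei and Yang [6] implies $\Omega(1/(\alpha\delta))$ for single-source PPR at a small constant relative error. Our lower bound covers general $b$ and general weights.

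**Accelerated local methods.** The algorithms of [6, 7, 8] improve the dependence on the walk length when node $v$ may have error proportional to $d_v$. Converting this guarantee to Definition 1.1 introduces degree factors, so their bounds are incomparable with ours.

**Sampling techniques.** We borrow several ideas.

- Particles with *tickets* are due to Hairer and Weare [13], who build on the RESTART method [14]. They prove that tickets never increase the variance of diffusion Monte Carlo. Algorithm 2 is a Poisson variant of their scheme. What we add is the choice of capacities and variance bounds that are uniform over graphs and walk lengths.
- Reversibility is used for PPR estimation in [9], and rescaling by degrees to obtain a random walk is used in [10].
- For $b=\frac12$, the source distribution of Algorithm 1 is length-squared sampling [11, 12]. A related rule for discarding walks by degree appears in [5].
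- Lemma A.2 is a standard type of heat kernel estimate (see, e.g., [15]). We prove the version we need.

## 3 Walk-Based Propagation

**Assumptions on $x$ and $w_i$.** As in [1], $x$ and $w$ are non-negative, $\|x\|_1=1$ and $\sum_iw_i=1$. We are given a level $L$ such that $\pi_L=\sum_{i\le L}w_iM^ix$ satisfies $\|\pi-\pi_L\|_\infty\le\delta/19$. The decay assumption of [1] gives $L=O(\log(1/\delta))$, but we allow any $L$.

**Assumption on $a$ and $b$.** Except in Theorem 4.5, we assume $a+b\ge1$, as does [2]. The variance proof in [1] also relies on the entries of $M^i$ being bounded. This fails for $a+b<1$: the center $u$ of a star has $M^2(u,u)=d_u^{1-a-b}$.

**Propagation as a random walk.** Let $P(u,z)=A(u,z)/d_u$ and $Q(u,z)=P(u,z)\,d_z^{1-a-b}\le P(u,z)$. A *$Q$-step* goes to a uniform neighbor $z$ and survives with probability $d_z^{1-a-b}$. Note that $M(z,u)=(d_u/d_z)^cQ(u,z)$.

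For a walk $\omega=(u_0,\dots,u_j)$, let $P(\omega)$, $Q(\omega)$ and $M(\omega)$ be the products of $P(u_k,u_{k+1})$, $Q(u_k,u_{k+1})$ and $M(u_{k+1},u_k)$, respectively. Extend them to sets of walks by summation. Let $W$ be a set of $j$-step walks from $u$ to $v$, and $\overline W$ the set of their reversals. Since $d_uP(W)=d_vP(\overline W)$,
$$M(W)=\Big(\frac{d_u}{d_v}\Big)^{c}Q(W)\le\Big(\frac{d_v}{d_u}\Big)^{b}P(\overline W)=P(W)^b\,P(\overline W)^c,\tag{2}$$
with equality when $a+b=1$. If $W$ contains all such walks, then $M(W)=M^j(v,u)$.

By (2), the sources $s$ with $x(s)(d_v/d_s)^b<\tau$ together contribute at most $\tau$ to $\pi(v)$. These are also the sources that would give a random-walk estimator large increments at $v$. Our first algorithm discards their contributions.

**Algorithm 1: Walk-Based Propagation** (for $b>0$)

1. Set $\tau=\delta/50$ and $\hat\pi=w_0x$. For $s\in\mathrm{supp}(x)$, set $n_s=(\tau/\sigma)(x(s)/\tau)^{1/b}$.
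2. For each such $s$ and each $1\le\ell\le L$, start $\mathrm{Poisson}(w_\ell n_s)$ independent walks of $\ell$ $Q$-steps from $s$.
3. If a walk from $s$ survives and ends at a node $v$ with $x(s)(d_v/d_s)^b\ge\tau$, add $x(s)(d_s/d_v)^c/n_s$ to $\hat\pi(v)$.

In step 2, we draw one Poisson total per source and then draw the lengths from an alias table.

**Lemma 3.1.** For every $v$, Algorithm 1 has $|\mathrm E[\hat\pi(v)]-\pi_L(v)|\le\delta/50$ and $\mathrm{Var}[\hat\pi(v)]\le\sigma\pi(v)$. Its expected cost is $O\big(\bar L\,(50\|x\|_{1/b}/\delta)^{1/b}\big)$.

Algorithm 1 does not benefit when $Z$ is small, and it does not apply to $b=0$. The next section handles both cases.

## 4 Ticketed Propagation

**A failed attempt: coarser rounding.** The algorithms of [1, 2] randomly round each small push to $0$ or $\varepsilon$. They take $\varepsilon$ of order $\delta/L^2$ and $\delta/L$, respectively, and one might try $\varepsilon=\Theta(\delta)$.

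The following informal example shows the obstacle. Take $(a,b)=(0,1)$ and $w_L=1$ with $L$ even, and put mass $2\delta$ on the center of a huge star. Every two levels, each unit $\varepsilon$ at the center is replaced by roughly $\mathrm{Poisson}(1)$ units. This critical branching process has usually died out once $L\gg\delta/\varepsilon$, although the true value remains $2\delta$. The loss comes from making fresh rounding decisions at every level.

**Ticketed propagation.** We instead give each particle a random ticket at birth, and use it for all later rounding decisions about that particle.

A *profile* is a sequence of positive functions $\phi_0,\phi_1,\dots$ on $V$ with $\phi_0\equiv1$. We treat each length $\ell$ separately. For $1\le i\le\ell$, define the *capacity* and the *density*
$$I_i(u)=d_u^{-c}\phi_{\ell-i}(u),\qquad \mu_i(u)=\frac{w_\ell}{\varepsilon}\,d_u^c\,(M^ix)(u).$$
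Then $\mu_{i+1}(z)=\sum_u\mu_i(u)Q(u,z)$. A level-$i$ particle is a pair $(u,\theta)$ with ticket $\theta\in(0,I_i(u)]$.

**Algorithm 2: Ticketed Propagation**

Set $\hat\pi=w_0x$. For each $\ell=1,\dots,L$, do the following, with all random choices independent.

1. At each node $u$, create $\mathrm{Poisson}(\mu_1(u)I_1(u))$ level-1 particles with tickets uniform in $(0,I_1(u)]$.
2. For $i=1,\dots,\ell-1$, while particles remain, each level-$i$ particle $(u,\theta)$ produces level-$(i+1)$ children in two ways.
   - *Move.* Take a $Q$-step. If it survives at $z$ and $\theta\le I_{i+1}(z)$, create the child $(z,\theta)$.
   - *Spawn.* At each $z\in N_u$, draw $\mathrm{Poisson}\big(Q(u,z)I_{i+1}(z)/I_i(u)\big)$ candidates with tickets uniform in $(0,I_{i+1}(z)]$. Keep those whose ticket exceeds $I_i(u)$.
3. Add $\varepsilon$ to $\hat\pi(v)$ for each level-$\ell$ particle at $v$.

**Two profiles.** The *flat profile* is $\phi_j\equiv1$.

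For the second profile, suppose $b<1$ and fix $0\le\kappa<c/4$. Let $g(u)=\sum_zM(z,u)$ be the mass that one unit at $u$ produces in one step. Let $\nu\ge1$ be any known lower bound on $\nu_s$ for all $s\in\mathrm{supp}(x)$. The choice $\nu=1$ is always valid, and $\nu=m$ is valid on connected graphs. The *look-ahead profile* is
$$\phi_j(u)=\gamma_j\,(1+g(u)),\qquad \gamma_j=\min\{j,\nu^2\}^{-\kappa}\qquad(j\ge1).$$
It keeps fewer particles when many steps remain.

**Neighbor sampling.** With $j=\ell-i$, the spawn mean at $z$ equals $M(z,u)\phi_{j-1}(z)/\phi_j(u)$. Every $\phi_j$ is a scalar multiple of one of the two functions $\psi=1$ and $\psi=1+g$. For each $u$ and each $\psi$, we store an alias table for the weights $M(z,u)\psi(z)$, together with their sum. This takes $O(m)$ preprocessing time and depends only on $G$, $a$ and $b$.

A spawn operation draws the total number of candidates and then places each in constant time. Step 1 works in the same way, after choosing a source $s$ with probability proportional to $x(s)\sum_zM(z,s)\psi(z)$. The two source tables are built once per query. The flat profile needs only neighbor samples weighted by $d_z^{-a}$, which are the weights preprocessed in [2, Corollary 3].

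**Analysis.** We state three lemmas and defer all proofs to the appendix.

**Lemma 4.1.** In the run for length $\ell$, the expected number of level-$i$ particles at $u$ with ticket in an interval $J\subseteq(0,I_i(u)]$ is $\mu_i(u)|J|$. Consequently $\mathrm E[\hat\pi]=\pi_L$, and the expected cost of Algorithm 2 is
$$O\Big(\frac1\varepsilon\sum_{\ell=1}^Lw_\ell\sum_{i=1}^\ell\sum_u(M^ix)(u)\,\phi_{\ell-i}(u)\Big).$$

For the variance, fix $\ell$ and $v$ with $\mu_\ell(v)>0$, and let $X$ count the level-$\ell$ particles at $v$. Draw a walk $\omega=(u_1,\dots,u_\ell=v)$ with probability $\mu_1(u_1)Q(\omega)/\mu_\ell(v)$. Put
$$R_i=\max_{i\le k\le\ell}\frac1{I_k(u_k)},\qquad \rho_i=1-\frac{R_{i+1}}{R_i},\qquad h_i(u)=\frac{M^{\ell-i}(v,u)}{\phi_{\ell-i}(u)} .$$

**Lemma 4.2.** We have $\mathrm{Var}[X]\le(1+2\Gamma)\,\mathrm E[X]$, where $\Gamma=\mathrm E_\omega\sum_{i=1}^{\ell-1}\rho_i\,h_i(u_i)$.

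The factor $\rho_i$ vanishes unless the capacity at level $i$ is smaller than every later capacity on the walk. Only these record levels add variance, and their total effect is bounded.

**Lemma 4.3.** For the flat profile with $b>0$, $\Gamma\le c/b$. For the look-ahead profile, $\Gamma\le36/(c/4-\kappa)^2$.

Neither bound depends on $\ell$ or on the graph, so we may take $\varepsilon=\Theta(\delta)$.

**Theorem 4.4.** Let $a,b\in[0,1]$ with $a+b\ge1$. After $O(m)$ preprocessing, AGP can be solved in expected time given by the smallest of the following bounds. All hidden constants are absolute.

1. For all $a$ and $b$: $\ O(Z/\delta)$.
2. For $b<1$ and any chosen $0\le\kappa<c/4$: $\ O\big((c/4-\kappa)^{-2}Z_\kappa/\delta\big)$, where
$$Z_\kappa=\sum_{\ell=1}^Lw_\ell\sum_{i=1}^\ell\frac{\|M^ix\|_1}{\min\{\ell-i+1,\nu^2\}^{\kappa}}\le Z .$$
3. For $b>0$: $\ O\big(\bar L\,(50\|x\|_{1/b}/\delta)^{1/b}\big)$.

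To interpret the second bound, suppose $L\le\nu^2$. If $w_L=1$, then $Z_\kappa=O(L^{1-\kappa}\zeta)$. For geometric weights, $\sum_{k\ge0}\alpha(1-\alpha)^k(k+1)^{-\kappa}=O(\alpha^\kappa)$, so $Z_\kappa=O(\alpha^\kappa Z)=O(\|\pi\|_1/\alpha^{1-\kappa})$. Table 1 uses $\kappa=1/9$ for SGC and $\kappa=1/5$ for single-target PPR.

**Propagation for the Katz index.** For geometric weights, a spectral condition can replace $a+b\ge1$.

**Theorem 4.5.** Let $a,b\in[0,1]$ and $w_i=(1-\beta)\beta^i$. Suppose we are given $\lambda\in(0,1)$ with $\beta\|M\|_2\le\lambda$. After $O(m)$ preprocessing, AGP can be solved in expected time $O\big(Z/((1-\lambda)^3\delta)\big)$.

## 5 Lower Bound

We prove the lower bound in a generous access model. A *probe* names any node and returns, at unit cost, the adjacency lists of all nodes within distance two of it. Probes can simulate degree, neighbor and adjacency queries, degree-sorted lists, and the neighbor samplers used here and in [1, 2]. Each nonzero output entry also costs one unit.

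**Theorem 5.1.** Let $a+b=1$. Let $K>T\ge10$ be integers, and let $0<\delta\le Y_T(T/K)^b/2000$. Every algorithm that solves AGP has expected cost at least $K/100$ on some graph with a one-hot signal $x$. On this graph, $\|M^ix\|_1\le K^c$ for all $i$.

**Optimality of the third bound.** Fix $b>0$ and let $\delta\le Y_T/4000$. Taking $K=\lfloor T(Y_T/(2000\delta))^{1/b}\rfloor$ gives the lower bound $\Omega(T(Y_T/\delta)^{1/b})$. Each of the following choices has $T=\Omega(\bar L)$ and $Y_T=\Omega(1)$:

- $T=L$, for $w_L=1$ with $L\ge10$;
- $T=\lceil5/\alpha\rceil$, for geometric weights with $\alpha\le\frac12$;
- $T=\max\{10,\lfloor t/2\rfloor\}$, for Poisson weights with $t\ge1$.

In these cases the worst-case cost of AGP over all graphs is $\Theta(\bar L\delta^{-1/b})$. For the GNN normalization, it is $\Theta(\bar L/\delta^2)$. For $b=0$, the integer $K$ is arbitrary, so no graph-independent bound exists.

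**Limits on the first two bounds.** Let $w_L=1$, $T=L$ and $\delta=(L/K)^b/2000$. Then $Z\le LK^c$, so the cost is $\Omega(Z/(L^c\delta))$. Thus $O(Z/\delta)$ is optimal for $b=1$, and the condition $b<1$ in the second bound is necessary.

## 6 Conclusion

For $a+b\ge1$, approximate graph propagation takes time $O(Z/\delta)$, with no overhead in the number of levels. For $a+b=1$, fixed $b>0$ and the usual weights, its worst-case cost is $\Theta(\bar L\delta^{-1/b})$. We have not determined the best exponent in a bound $O(L^{1-\kappa}\zeta/\delta)$ for $a+b=1$ and $L\le\nu^2$: every $\kappa<c/4$ is achievable, and no $\kappa>c$ is. Our proofs for $a+b\ge 1$ use reversibility and do not cover directed graphs.

## A Proofs

### A.1 From Variance to Relative Error

**Lemma A.1.** Suppose $\pi(v)>\delta$, $|\mathrm E[\hat\pi(v)]-\pi_L(v)|\le\delta/50$ and $\mathrm{Var}[\hat\pi(v)]\le\sigma\pi(v)$. Then $|\hat\pi(v)-\pi(v)|\le\pi(v)/10$, except with probability at most $1/400$.

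*Proof.* By Chebyshev's inequality, $\hat\pi(v)$ differs from its mean by more than $\pi(v)/50$ with probability at most $2500\sigma/\delta=1/400$. Otherwise the error is at most $(\frac1{50}+\frac1{50}+\frac1{19})\pi(v)<\pi(v)/10$. ∎

We also use the compound Poisson formula: a sum of $\mathrm{Poisson}(\lambda)$ independent copies of a random variable $U$ has variance $\lambda\,\mathrm E[U^2]$.

### A.2 Proof of Lemma 3.1

Call a source $s$ *accepted* for $v$ if $x(s)(d_v/d_s)^b\ge\tau$. By (2), the length-$\ell$ walks from an accepted source contribute $w_\ell x(s)M^\ell(v,s)$ in expectation. For the remaining sources, (2) gives
$$\sum_{s\text{ not accepted}}x(s)M^\ell(v,s)\le\tau\sum_sP^\ell(v,s)=\tau .$$
Summing with weights $w_\ell$ bounds the bias by $\tau=\delta/50$.

If $s$ is accepted, then $d_s/d_v\le(x(s)/\tau)^{1/b}$. Since $c/b=1/b-1$,
$$x(s)(d_s/d_v)^c\le\tau\,(x(s)/\tau)^{1/b}=\sigma n_s .$$
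So every increment lies in $[0,\sigma]$. The compound Poisson formula gives $\mathrm{Var}[\hat\pi(v)]\le\sigma\,\mathrm E[\hat\pi(v)]\le\sigma\pi(v)$.

The expected number of steps is at most $\sum_sn_s\sum_{\ell\le L}\ell w_\ell\le(\tau/\sigma)(\|x\|_{1/b}/\tau)^{1/b}\bar L$, and $\tau/\sigma$ is an absolute constant. ∎

### A.3 Proof of Lemma 4.1

The density claim holds at level 1 by construction. Assume it at level $i$, and consider $(z,\theta)$ with $\theta\le I_{i+1}(z)$.

Moves from $u$ contribute density $\mu_i(u)Q(u,z)\mathbf 1[\theta\le I_i(u)]$. There are $\mu_i(u)I_i(u)$ particles at $u$ in expectation, and each draws candidates at $z$ with ticket density $Q(u,z)/I_i(u)$. Spawns therefore contribute $\mu_i(u)Q(u,z)\mathbf 1[\theta>I_i(u)]$. Adding the two terms and summing over $u$ gives $\mu_{i+1}(z)$.

The expected number of level-$i$ particles at $u$ is thus
$$\mu_i(u)I_i(u)=\frac{w_\ell}{\varepsilon}(M^ix)(u)\,\phi_{\ell-i}(u).$$
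Taking $i=\ell$ proves $\mathrm E[\hat\pi]=\pi_L$.

The expected number of candidates drawn by level-$i$ particles, including rejected ones, is $\sum_{u,z}\mu_i(u)Q(u,z)I_{i+1}(z)$. This equals the expected number of level-$(i+1)$ particles. Each particle and each candidate takes constant expected time, which gives the cost bound. ∎

### A.4 Proof of Lemma 4.2

Let $F_i(u,\theta)$ be the expected number of level-$\ell$ descendants at $v$ of a level-$i$ particle $(u,\theta)$. A level-$\ell$ particle counts as its own descendant, and we set $F_i(u,\theta)=0$ for $\theta>I_i(u)$. For $t\ge0$, put $H_i(u,t)=\int_t^\infty F_i(u,\theta)\,d\theta$. We first show that
$$H_i(u,t)=I_\ell(v)\sum_{\omega}Q(\omega)\,(1-tR_i)_+,\tag{3}$$
where the sum is over the walks $\omega=(u_i=u,\dots,u_\ell=v)$.

**Proof of Equation (3).** We use backward induction on $i$. For $i=\ell$, both sides equal $\mathbf 1[u=v](I_\ell(v)-t)_+$.

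Let $i<\ell$ and write $I=I_i(u)$. If $t\ge I$, both sides vanish, because $R_i\ge1/I$. For $\theta\le I$,
$$F_i(u,\theta)=\sum_zQ(u,z)F_{i+1}(z,\theta)+S_i(u),\qquad S_i(u)=\frac1I\sum_zQ(u,z)H_{i+1}(z,I).$$
The first term comes from the move, and $S_i(u)$ comes from the spawned children. For $t<I$, integrating over $(t,I]$ gives
$$H_i(u,t)=\sum_zQ(u,z)\Big(H_{i+1}(z,t)-\frac tI\,H_{i+1}(z,I)\Big).$$
By induction, the coefficient of $I_\ell(v)Q(\omega)$ on the right is
$$(1-tR_{i+1})_+-\frac tI\,(1-IR_{i+1})_+ .$$
This equals $(1-tR_{i+1})_+$ if $R_{i+1}\ge1/I$, and $1-t/I$ otherwise. In both cases it equals $(1-tR_i)_+$, which proves (3).

Since $(1/I-R_{i+1})_+=R_i-R_{i+1}$, equations (2) and (3) imply
$$H_i(u,0)=I_i(u)\,h_i(u),\qquad S_i(u)=I_\ell(v)\sum_\omega Q(\omega)(R_i-R_{i+1}).\tag{4}$$

**Counting pairs.** The level-1 particles form a Poisson process, and their families evolve independently. By the compound Poisson formula, $\mathrm{Var}[X]$ equals $\mathrm E[X]$ plus the expected number of ordered pairs of distinct level-$\ell$ particles at $v$ that belong to the same family.

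Classify these pairs by their last common ancestor $(u,\theta)$, at a level $i<\ell$. Write $F=F_i(u,\theta)$ and $S=S_i(u)$. The spawned children form a Poisson process independent of the move. Hence this ancestor accounts for $2(F-S)S+S^2\le2FS$ pairs in expectation. Integrating against the density in Lemma 4.1 gives
$$\mathrm{Var}[X]\le\mathrm E[X]+2\sum_{i<\ell}\sum_u\mu_i(u)\,H_i(u,0)\,S_i(u).$$
As $\mathrm E[X]=\mu_\ell(v)I_\ell(v)$, equation (4) gives
$$\mu_i(u)S_i(u)=\mathrm E[X]\cdot\mathrm E_\omega\big[\mathbf 1[u_i=u]\,(R_i-R_{i+1})\big].$$
Whenever $R_i>R_{i+1}$, we have $R_i=1/I_i(u_i)$. Therefore $I_i(u_i)(R_i-R_{i+1})=\rho_i$ in all cases, and the double sum equals $\Gamma\,\mathrm E[X]$. ∎

### A.5 Proof of Lemma 4.3

The sequence $R_i$ is nonincreasing, $R_\ell=d_v^c\ge1$, and $\rho_i\le\ln(R_i/R_{i+1})$.

**The flat profile.** Let $\Delta_i=\max_{k\ge i}d_{u_k}$, so that $R_i=\Delta_i^c$. If $\rho_i>0$, then $d_{u_i}=\Delta_i$, and (2) gives $h_i(u_i)\le(d_v/\Delta_i)^b$. On every walk, therefore,
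$$\sum_i\rho_ih_i(u_i)\le c\sum_i\Big(\frac{d_v}{\Delta_i}\Big)^b\ln\frac{\Delta_i}{\Delta_{i+1}}\le c\int_{d_v}^\infty\Big(\frac{d_v}y\Big)^b\frac{dy}y=\frac cb .$$

The look-ahead profile needs two auxiliary lemmas.

**Lemma A.2.** For all $j\ge0$ and all nodes $v,z$, we have $P^j(v,z)\le4d_z/\min\{\sqrt{j+1},\nu_v\}$.

*Proof.* Let $f_t(u)=P^t(v,u)/d_u$ and $\Phi_t=\sum_ud_uf_t(u)^2$. Then $\sum_ud_uf_t(u)=1$ and $\Phi_0\le1$. Since $f_{t+1}(u)$ is the average of $f_t$ over $N_u$,
$$\Phi_t-\Phi_{t+1}=\sum_u\sum_{y\in N_u}\big(f_t(y)-f_{t+1}(u)\big)^2 .$$
Consider the bipartite graph with an edge between $(y,0)$ and $(u,1)$ whenever $y\in N_u$. Label $(y,0)$ by $f_t(y)$ and $(u,1)$ by $f_{t+1}(u)$. The right side above is the sum of squared label differences over its edges.

Some node $(y,0)$ has label at least $\Phi_t$. Its component contains a copy of every node in the component of $v$, and so has volume at least $\nu_v$. The degree-weighted labels sum to 2, so the nodes with label above $\Phi_t/2$ have volume less than $4/\Phi_t$.

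Suppose $\Phi_t\ge4/\nu_v$. Then some node in this component has label at most $\Phi_t/2$. A shortest path from $(y,0)$ to the set of such nodes has fewer than $4/\Phi_t$ edges. Cauchy–Schwarz along it gives $\Phi_t-\Phi_{t+1}\ge\Phi_t^3/16$, and hence $\Phi_{t+1}^{-2}\ge\Phi_t^{-2}+1/8$.

As $\Phi_t$ is nonincreasing, it follows that $\Phi_t\le\max\{4/\nu_v,(1+t/8)^{-1/2}\}$. For $t\ge\lfloor j/2\rfloor$, this is at most $4/\min\{\sqrt{j+1},\nu_v\}$. The same bound holds for walks started at any $z$ in the component of $v$. Finally, take $t=\lfloor j/2\rfloor$ and apply Cauchy–Schwarz to
$$\frac{P^j(v,z)}{d_z}=\sum_ud_u\cdot\frac{P^t(v,u)}{d_u}\cdot\frac{P^{j-t}(z,u)}{d_u}.\qquad∎$$

**Lemma A.3.** Let $c>0$. Let $y\ge0$ satisfy $\sum_zy(z)\le1$ and $y(z)\le\eta d_z$ for all $z$. Then, for every $u$,
$$\sum_zM(z,u)\,y(z)^c\le(1+g(u))\,\eta^{c/2}.$$

*Proof.* Neighbors with $d_z\le\eta^{-1/2}$ have $y(z)\le\eta^{1/2}$, so they contribute at most $g(u)\eta^{c/2}$. The other neighbors have $M(z,u)\le\eta^{c/2}d_u^{-b}$, because $a\ge c$. By concavity, $\sum_{z\in N_u}y(z)^c\le d_u^{1-c}=d_u^b$, so they contribute at most $\eta^{c/2}$. ∎

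**The look-ahead profile.** Put $\xi=c/4-\kappa$. For a level $i<\ell$, write $j=\ell-i$ and $\bar j=\min\{j,\nu_v^2\}$. Since $\mu_\ell(v)>0$, the component of $v$ meets $\mathrm{supp}(x)$. Thus $\nu\le\nu_v$ and $\gamma_j\ge\bar j^{-\kappa}$. By (2) and Lemmas A.2 and A.3,
$$M^j(v,u)\le\sum_zM(z,u)P^{j-1}(v,z)^c\le2(1+g(u))\,\bar j^{-c/4},\qquad\text{so}\qquad h_i(u)\le2\bar j^{-\xi}.\tag{5}$$

Fix $T\in\{1,2,4,\dots\}$ and consider the block of levels with $T\le\bar j<2T$. Call a node $u$ *large* if $d_u^c>(2T)^3$. We split the block's contribution to $\Gamma$ into two parts.

*Levels where $u_i$ is not large.* If $\rho_i>0$, then $R_i=d_{u_i}^c/\phi_j(u_i)\le(2T)^4$. The terms $\ln(R_i/R_{i+1})$ over all levels with $R_i\le(2T)^4$ telescope to at most $4\ln(2T)$. By (5), these levels contribute at most $8T^{-\xi}\ln(2T)$.

*Levels where $u_i$ is large.* We may assume that the component of $v$ contains a large node. Then $\nu_v>2T$, so $j=\bar j$ throughout the block, and the block has at most $T$ levels.

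Let $\chi_i(u)$ be the probability, given $u_i=u$, that one of $u_{i+1},\dots,u_\ell$ is large. Bound $\rho_i$ by 1 and write $h_i=h_i(1-\chi_i)+h_i\chi_i$. By (5), the first term contributes at most
$$2T^{-\xi}\sum_i\Pr[\,i\text{ is the last level at which the walk is at a large node}\,]\le2T^{-\xi}.$$

For the second term, let $y(z)$ be the probability that a simple random walk of $j-1$ steps from $v$ ends at $z$ and contains a large node, endpoints included. For a large node $z'$ and any $t\ge0$, reversibility gives $P^t(z',z)\le d_z/d_{z'}\le(2T)^{-3/c}d_z$. Conditioning on the first visit to a large node yields $y(z)\le(2T)^{-3/c}d_z$.

Given $u_i=u$, the rest of $\omega$ is distributed in proportion to its $M$-weight. So $M^j(v,u)\chi_i(u)$ is the $M$-weight of the $j$-step walks from $u$ to $v$ that contain a large node after their start. Split off the first step, and apply (2) and Lemma A.3:
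$$M^j(v,u)\,\chi_i(u)\le\sum_zM(z,u)\,y(z)^c\le(1+g(u))(2T)^{-3/2}.$$
Hence $h_i(u)\chi_i(u)\le(2T)^{\kappa-3/2}$. Over at most $T$ levels, this contributes at most $T^{\kappa-1/2}\le T^{-\xi}$.

Summing over $T=2^k$ and using $1-2^{-\xi}\ge\xi/2$, we obtain
$$\Gamma\le\sum_{k\ge0}2^{-k\xi}\big(8(k+1)\ln2+3\big)\le\frac9{(1-2^{-\xi})^2}\le\frac{36}{\xi^2}.\qquad∎$$

### A.6 Proof of Theorem 4.4

Let $\Gamma^*$ be the bound in Lemma 4.3 for the chosen profile, and run Algorithm 2 with $\varepsilon=\sigma/(1+2\Gamma^*)$. The runs for different lengths are independent, and a run with $\mu_\ell(v)=0$ contributes nothing at $v$. Lemmas 4.1 and 4.2 give $\mathrm E[\hat\pi]=\pi_L$ and $\mathrm{Var}[\hat\pi(v)]\le\sigma\pi(v)$, so Lemma A.1 applies.

For the flat profile, the cost in Lemma 4.1 is $O(Z/\varepsilon)$. For the look-ahead profile, we use $\sum_u(M^ix)(u)g(u)=\|M^{i+1}x\|_1$, $\gamma_1=1$ and $\gamma_j\le2\gamma_{j+1}$. These give
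$$\begin{aligned}\sum_{i=1}^\ell\sum_u(M^ix)(u)\phi_{\ell-i}(u)&=\|M^\ell x\|_1+\sum_{i=1}^{\ell-1}\gamma_{\ell-i}\big(\|M^ix\|_1+\|M^{i+1}x\|_1\big)\\&\le3\sum_{i=1}^\ell\gamma_{\ell-i+1}\|M^ix\|_1 .\end{aligned}$$
The cost is therefore $O(Z_\kappa/\varepsilon)$, which proves the second bound.

For the first bound, use the flat profile if $b\ge\frac12$, where $\Gamma^*\le1$. Otherwise use the look-ahead profile with $\kappa=0$, where $\Gamma^*\le36\cdot64$. The third bound follows from Lemmas 3.1 and A.1.

To attain the minimum, interleave the applicable algorithms and return the first output. For each $v$ with $\pi(v)>\delta$, the probability that any of them would be inaccurate at $v$ is at most $3/400<0.01$. ∎

### A.7 Proof of Theorem 4.5

Let $B=\beta M$ and $U=\sum_{i\ge0}B^i$. Generation 1 has $\mathrm{Poisson}((Bx)(u)/\varepsilon)$ particles at each node $u$. A particle at $u$ independently has $\mathrm{Poisson}(B(z,u))$ children at each $z$. Let $X(v)$ count the particles at $v$ in generations $1,\dots,L$, and return $\hat\pi=w_0x+(1-\beta)\varepsilon X$.

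Then $\mathrm E[\hat\pi]=\pi_L$. Since $Y_i=\beta^i$, the expected number of particles is $Z/\varepsilon$. With the tables of Section 4, the expected cost is $O(Z/\varepsilon)$.

Fix $v$ and define the row vector $h=e_v^\top U$, where $e_v$ is the indicator vector of $v$. A particle at $u$ and its descendants add at most $h(u)$ to $X(v)$ in expectation. Given the earlier generations, the counts in generation $i$ are independent Poisson variables. The law of total variance, applied generation by generation, gives
$$\mathrm{Var}[X(v)]\le\frac1\varepsilon\sum_uh(u)^2\,(Ux)(u).\tag{6}$$

Let $t=\lambda^{-1/2}$, $C=1/(1-\sqrt\lambda)=t/(t-1)$ and $\tilde h=e_v^\top\sum_{i\ge0}(tB)^i$. Since $\|tB\|_2\le\sqrt\lambda$, we have $h\le\tilde h\le C$ entrywise. Define the row vector $q$ by $q(u)=h(u)^2/\tilde h(u)$, with $0/0=0$. Then $q(u)\le C$ and $h(u)^2\le Cq(u)$.

For $u\ne v$, we have $(hB)(u)=h(u)$ and $(\tilde hB)(u)=\tilde h(u)/t$. Cauchy–Schwarz gives
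$$(qB)(u)\ge\frac{(hB)(u)^2}{(\tilde hB)(u)}=t\,q(u).$$
Hence $tq\le qB+tCe_v^\top$ entrywise. Multiplying on the right by $U$ and using $BU\le U$, we get $(t-1)qU\le tCh$, that is, $qU\le C^2h$.

The sum in (6) is therefore at most $C^3hx=C^3\pi(v)/(1-\beta)$, so $\mathrm{Var}[\hat\pi(v)]\le\varepsilon C^3\pi(v)$. Take $\varepsilon=\sigma/C^3$, note that $C\le2/(1-\lambda)$, and apply Lemma A.1. ∎

### A.8 Proof of Theorem 5.1

**The graphs.** Choose $r\in\{3,4\}$ so that the lengths $\ell\ge T$ with $\ell\equiv r+1\pmod2$ have total weight at least $Y_T/2$. Call these lengths *good*.

The graph $G_0$ has a node $s$ and $K$ branches. Branch $k$ consists of a path of $r$ new nodes hanging from $s$, and a separate star with center $v_k$ and $T$ leaves. The graph $G_k$ adds one edge to $G_0$, from the end of path $k$ to $v_k$. Let $x=e_s$. By (2), $\|M^ix\|_1\le d_s^c=K^c$.

**The node $v_k$ exceeds the threshold in $G_k$.** Start a simple random walk at $v_k$. At each departure from $v_k$, it enters the path with probability $1/(T+1)$, and otherwise returns after two steps. It therefore enters the path within its first $\lfloor T/4\rfloor+1$ departures with probability at least $1-e^{-1/4}>1/5$. It then goes straight to $s$ with probability $2^{-r}\ge1/16$.

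So, with probability at least $1/80$, the walk first reaches $s$ by time $T/2+5\le T$. This time has the parity of $r+1$, because the component is a tree.

The component has volume $2(Kr+T+1)\le10K$. For every $j\ge0$, Cauchy–Schwarz gives
$$P^{2j}(s,s)=d_s\sum_u\frac{P^j(s,u)^2}{d_u}\ge\frac{d_s}{\nu_s}\ge\frac1{10}.$$
Thus $P^\ell(v_k,s)\ge1/800$ for every good $\ell$. By the equality case of (2),
$$\pi(v_k)\ge\frac{Y_T}2\Big(\frac{T+1}K\Big)^b\frac1{800}>\delta .$$

**Finding the branch.** Say that an operation *touches* branch $k$ if it probes a node of that branch or outputs a nonzero entry there. Only two adjacency lists differ between $G_0$ and $G_k$. Since $r\ge3$, no probe outside branch $k$ returns either of them.

Suppose an algorithm solves AGP with expected cost below $K/100$ on every $G_k$ with $k\ge1$. A correct output has $\hat\pi(v_k)\ne0$. By Markov's inequality, on $G_k$ the algorithm touches branch $k$ within its first $K/10$ operations with probability at least $0.99-0.1=0.89$.

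Now run it with the same random choices and input parameters, but answer its probes according to $G_0$. Those parameters, including $n$ and $m$, do not depend on $k$. The two executions agree up to and including the choice of the first operation that touches branch $k$. Hence the execution on $G_0$ touches at least $0.89K$ branches in expectation within $K/10$ operations. This is impossible, since each operation touches at most one branch. ∎
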